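# Source or Outcome? Sharp Regularization Thresholds for Latent Flows of Cell Fate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LIFT framework of Yang, Ying, Wang, Zhou and Zhang generates cell fates with a latent-conditioned flow. Its objective contains two Kullback–Leibler (KL) terms: one against a prior conditioned on the initial state, and one, with weight $\beta$, against a standard Gaussian. We ask what the latent code records when this objective is optimized, and show that $\beta$ decides the answer. For piecewise affine flow matching decoders and a large reconstruction weight, the threshold is exactly $\beta=1$. Above it, the code determines the outcome. Below it, the code memorizes the initial state and leaves the outcome undetermined, although the regression loss tends to zero. For Gaussian couplings and affine decoders, every fixed-step Euler sampler then retains the fraction $\cos^2\theta$ of the conditional covariance, where $\theta\cot\theta=\beta$. The Mean Flow objective has no such threshold, but in a scalar Gaussian model its stop-gradient updates have one at $\beta=1/2$.

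**Relevance to Life Sciences.** Latent variables are introduced into lineage-informed models so that one progenitor state can have several fates. We show that weak regularization can make the latent variable record the progenitor instead. Fast samplers then make cells appear more committed than they are. In the Gaussian model with $\beta=1/2$, a fate of probability $20\%$ is predicted with limiting probability $1.6\%$.

**Mathematical Content.** We prove an inequality between the flow matching loss and the information carried about the source and the outcome. It holds for arbitrary encoders in every dimension and determines the optimal objective up to a bounded term. The proof combines a multiscale preimage count with a determinant estimate. In one dimension, a crossing argument removes all restrictions on the decoder. A sharp matrix inequality gives the Gaussian limit, and an initial-layer calculation gives the stop-gradient threshold.

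## 1. Introduction

Lineage tracing shows that cells with similar transcriptomes can have different fates [2]. A model of differentiation should therefore assign a distribution of outcomes to each initial state. LIFT [1] does this by attaching a latent code $Z$ to each training pair $(X,Y)$ and conditioning a flow matching [3, 4] or Mean Flow [5] decoder on that code. The intended role of $Z$ is to select one of the possible outcomes of $X$.

A flow decoder can use the code in another way. It sees the current position on the segment from $X$ to $Y$, but it does not see $X$. A code that supplies $X$ reveals the direction of the segment, so it lowers the regression loss without saying anything further about $Y$. The conditional prior charges nothing for such a code. Only the additional standard Gaussian regularizer, with weight $\beta$, opposes it. This raises the question studied here: *for which $\beta$ does the optimal code record the outcome, and for which does it record the source?*

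Earlier latent flow models use fixed priors [6, 7], and Guo and Schwing [6] leave source-conditioned priors to future work. Augmented Bridge Matching supplies the source to the decoder by design [8]. Kim et al. [9] observe a related collapse when the source distribution itself is learned, and Mei et al. [10] study the irreducible regression loss when the conditioning information is fixed. The error bounds of [1] concern a fitted model and do not describe the optimizer.

The closest theory concerns variational autoencoders, whose KL terms have a standard information interpretation [11, 12]. Dai and Wipf [13] and Zheng et al. [14] obtain logarithmic asymptotics for the optimal objective as the decoder variance vanishes. The latter also show that a learned conditional prior can make some latent coordinates free of cost. Their decoders are static, so the competition between segments that drives our result is absent. For Mean Flow, Shen et al. [15] identify the stationary point of stop-gradient training, and Lu and Wang [16] analyze its gradient variance. Both treat the decoder, whereas our instability lies in a jointly trained encoder.

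We obtain three answers, depending on how the decoder is trained.

| Training rule | Critical $\beta$ | Setting |
|---|---|---|
| Minimizing the flow matching objective | $1$ | general couplings, arbitrary encoders, piecewise affine decoders (all decoders if $d=1$) |
| Minimizing the Mean Flow objective | none in $(0,\infty)$ | general couplings, arbitrary encoders |
| Stop-gradient Mean Flow updates | $1/2$ | scalar Gaussian couplings, linear encoders |

Section 2 sets up the problem. Section 3 establishes the flow matching threshold, Section 4 computes the resulting fate bias, and Section 5 treats Mean Flow. Section 6 discusses limitations. Proofs appear in the Supplementary Materials.

## 2. Problem Formulation and Latent Information

### 2.1. The objective and its information terms

Let $(X,Y)\sim\pi$ on $\mathbb R^d\times\mathbb R^d$, with marginals $\mu_0,\mu_1$ and conditional law $K_\pi(x,\cdot)$. We assume throughout that $\pi$ has finite second moments and a density with finite differential entropy. The population law of the branching benchmark in [1] satisfies these assumptions. Write $V=Y-X$ and $X_t=X+tV$.

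An encoder $q(\mathrm dz\mid x,y)$ and a prior $p(\mathrm dz\mid x)$ are arbitrary Markov kernels into $\mathbb R^{d_z}$, for any $d_z$. With a flow matching decoder $v$, the LIFT objective is

$$
\mathcal J=C\,\mathcal L_{\rm FM}+\mathcal R_{\rm KL}+\beta\,\mathcal R_0,
\qquad
\mathcal L_{\rm FM}=\int_0^1\mathbb E\|v(X_t,Z,t)-V\|^2\,\mathrm dt,
\tag{2.1}
$$

where $\mathcal R_{\rm KL}=\mathbb E\,D_{\rm KL}(q\|p)$ and $\mathcal R_0=\mathbb E\,D_{\rm KL}(q\|\mathcal N(0,I))$. We fix $\beta>0$ and study the regime $C\to\infty$ of accurate regression.

Split the information in the code as

$$
I_{\rm src}=I(X;Z),\qquad I_{\rm out}=I(Y;Z\mid X),\qquad I_{\rm tot}=I_{\rm src}+I_{\rm out}.
$$

Then $\mathcal R_{\rm KL}\ge I_{\rm out}$ and $\mathcal R_0\ge I_{\rm tot}$. The first inequality is an equality for the optimal prior $\bar q(\cdot\mid x)=\operatorname{Law}(Z\mid X=x)$, which we use whenever we sample.

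Let $\mathcal V_M$ consist of the Borel decoders such that, for each $(z,t)$, the map $v(\cdot,z,t)$ is continuous and is affine on each of at most $M$ convex sets covering $\mathbb R^d$. Slopes are unbounded, and the dependence on $(z,t)$ is unrestricted. Every ReLU architecture lies in some $\mathcal V_M$, even if its weights are modulated by $(z,t)$. Let $\mathcal V_\infty$ contain all Borel decoders.

### 2.2. Two competing codes

Let $\epsilon\sim\mathcal N(0,I_d)$ be independent of $(X,Y)$. The *outcome code* is

$$
Z=V+C^{-1/2}\epsilon,\qquad p=\mathcal N(0,I_d),\qquad v(\xi,z,t)=z.
$$

Its loss is $d/C$, and both KL terms equal $\frac d2\log C+O(1)$.

The *source code*, with $\sigma=1/C$, is

$$
Z=X+\sigma\epsilon,\qquad p=q,\qquad v(\xi,z,t)=\frac{t(\xi-z)}{t^2+\sigma^2}.
$$

Its residual is $-(\sigma^2V+t\sigma\epsilon)/(t^2+\sigma^2)$, so its loss is $O(1/C)$. Here $\mathcal R_{\rm KL}=0$ and $\mathcal R_0=d\log C+O(1)$.

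Both constructions use diagonal Gaussians and decoders in $\mathcal V_1$. Therefore

$$
\inf\mathcal J\le d\,\rho(\beta)\log C+O(1),
\qquad
\rho(\beta)=\min\Big\{\beta,\frac{1+\beta}2\Big\}.
\tag{2.2}
$$

The source code needs twice as much information, but only one KL term charges for it. The two costs agree at $\beta=1$. The main difficulty is to exclude every other code, including nonlinear and multiscale combinations of these two.

## 3. The Flow Matching Threshold

### 3.1. An information inequality

**Theorem 3.1 (Information needed for a small loss).** *Let $\beta>0$, $\beta\ne1$ and $C\ge3$. For every encoder and every $v\in\mathcal V_M$,*

$$
\frac C2\mathcal L_{\rm FM}+I_{\rm out}+\beta I_{\rm tot}
\ \ge\ d\,\rho(\beta)\log C-d(1+2\beta)\log M-A,
\tag{3.1}
$$

*where $A$ depends only on $\pi$ and $\beta$. For $\beta=1$, the inequality holds after subtracting $3d\log\log C$ from the right side. If $d=1$, it holds for all $\beta>0$ and all $v\in\mathcal V_\infty$, without either correction term.*

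In particular, the leading coefficient is unchanged if the number of pieces grows like $C^{o(1)}$.

### 3.2. Structure of near-optimal codes

Fix $M<\infty$, allowing also $M=\infty$ when $d=1$. A family of models indexed by $C$, with decoders in $\mathcal V_M$, is *near-optimal* if $\mathcal J\le\inf\mathcal J+O(1)$.

**Theorem 3.2 (Source–outcome transition).** *For $\beta\neq1$,*

$$
\inf\mathcal J=d\,\rho(\beta)\log C+O(1).
$$

*Every near-optimal family has $\mathcal L_{\rm FM}=O(1/C)$ and satisfies*

$$
\begin{array}{lll}
\beta<1:\quad& I_{\rm src}=d\log C+O(1),\quad& I_{\rm out}=O(1),\\[1mm]
\beta>1:& I_{\rm src}=O(1),& I_{\rm out}=\frac d2\log C+O(1).
\end{array}
$$

The order of the loss is the same in both phases, so it does not reveal which code was learned. The reconstruction error does. Let

$$
D=\mathbb E\|Y-\mathbb E[Y\mid X,Z]\|^2
$$

be the smallest reconstruction error of any endpoint map. A single Euler step with the exact regression field returns $\mathbb E[Y\mid X,Z]$. Let $\widehat K(x,\cdot)$ be the law of this output given $X=x$. As in [1], measure its error by

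$$
\mathcal E_\pi^2=\int W_2^2\big(K_\pi(x,\cdot),\widehat K(x,\cdot)\big)\,\mu_0(\mathrm dx).
$$

**Corollary 3.3 (Reconstruction and fate probabilities).** *Consider a near-optimal family.*

1. *If $\beta<1$, then $\liminf D>0$ and $\liminf\mathcal E_\pi>0$. If $v$ is $L_x$-Lipschitz in the state, uniformly in $(z,t)$, then $\liminf L_x/C>0$.*
2. *If $\beta>1$ and $M<\infty$, then $D\to0$ and $\mathcal E_\pi\to0$. For every fate region $B$ with $\mu_1(\partial B)=0$, we have $\widehat K(\cdot,B)\to K_\pi(\cdot,B)$ in $L^1(\mu_0)$.*

Theorem 4.1 of [1] bounds reconstruction error by $\mathcal L_{\rm FM}$ times a constant depending on $L_x$. Below the threshold, optimization itself forces that constant to diverge.

## 4. Exact Fate Bias for Gaussian Couplings

Let $\pi$ be a nondegenerate Gaussian with covariance $\Sigma_\pi$, and write $K_\pi(x,\cdot)=\mathcal N(m(x),S)$. We take decoders in $\mathcal V_1$ and keep the encoder arbitrary.

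Given an encoder, its *least-squares field* is the best affine predictor of $V$ from $X_t$, conditionally on $Z=z$, at every time $t$. Let $\widehat Y_N$ be the result of $N$ equal Euler steps of this field, started at $X$.

**Theorem 4.1 (Limiting loss of conditional variance).** *Let $0<\beta<1$, and let $\theta\in(0,\pi/2)$ solve $\theta\cot\theta=\beta$. Then*

$$
\inf\mathcal J=d\beta\log\frac{eC}\beta+d\log\frac{\theta^\beta}{\sin\theta}+\frac\beta2\log\det\Sigma_\pi+o(1).
\tag{4.1}
$$

*This expansion is attained with $d_z=d$ by diagonal Gaussian encoders and priors with affine means. For every family with $\mathcal J-\inf\mathcal J\to0$ and every fixed $N\ge1$,*

$$
\operatorname{Law}\big(\widehat Y_N-m(X)\mid X\big)\longrightarrow\mathcal N(0,\cos^2\!\theta\;S)
\tag{4.2}
$$

*weakly, in probability.*

The retained fraction $\cos^2\theta$ does not depend on the dimension, the covariance or $N$. It increases from $0$ to $1$ as $\beta$ crosses $(0,1)$. A half-space fate of conditional probability $p$ receives limiting probability

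$$
\Phi\big(\Phi^{-1}(p)/\cos\theta\big),
$$

where $\Phi$ is the standard normal distribution function. At $\beta=1/2$ we have $\cos^2\theta\approx0.155$, and $p=0.2$ becomes approximately $0.016$.

The bias comes from an unresolved initial layer. For the Gaussian encoders attaining (4.1), exact integration preserves the law of $(Z,X_t)$, as usual in flow matching [3, 4]. Since $X-\mathbb E[X\mid Z]\to0$ in $L^2$, the generated Gaussian coupling then converges to $\pi$. Thus the limits $N\to\infty$ and $C\to\infty$ do not commute.

## 5. Mean Flow Decoders and Stop-Gradient Training

### 5.1. The Mean Flow objective

For an average-velocity decoder $u$, put

$$
\mathscr R_{r,t}=-\frac{\mathrm d}{\mathrm dr}\big[X_r+(t-r)u(X_r,Z;r,t)\big],
\qquad
\mathcal L_{\rm MF}=\int_0^1\frac1t\int_0^t\mathbb E\|\mathscr R_{r,t}\|^2\,\mathrm dr\,\mathrm dt.
$$

As in [1], we require the bracket to be absolutely continuous in $r$. Let $\mathcal J_{\rm MF}$ be (2.1) with this loss.

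**Proposition 5.1 (No transition for global minimizers).** *For every $\beta>0$,*

$$
\inf\mathcal J_{\rm MF}=\tfrac d2(1+\beta)\log C+O(1),
$$

*and every family within $O(1)$ of the infimum has $I_{\rm src}=O(1)$.*

### 5.2. The stop-gradient updates

The LIFT algorithm does not follow the gradient of $\mathcal J_{\rm MF}$. It detaches the regression target and differentiates through $Z$ only in the direct evaluation of $u$. We show that this brings back a threshold.

Let $X,U,\epsilon$ be independent standard normal scalars and let $Y=aX+sU$, with $s>0$. Consider the unit-variance encoders

$$
Z=\frac{\kappa X-Y+\delta\epsilon}{\nu},
\qquad \nu^2=(\kappa-a)^2+s^2+\delta^2,\qquad \kappa,\delta>0.
$$

Keep the prior and decoder at their training equilibria. Thus $p=\bar q$, and $u$ is the exact average velocity of the regression field $\mathbb E[V\mid X_t,Z]$, which is the stationary point identified in [15]. The mean encoder update in logarithmic parameters is

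$$
\frac{\mathrm d\log\alpha}{\mathrm d\tau}
=-2C\,\mathbb E\big[\mathscr R_{r,t}\,\partial_zu\;\alpha\partial_\alpha Z\big]
-\alpha\partial_\alpha(\mathcal R_{\rm KL}+\beta\mathcal R_0),
\qquad\alpha\in\{\kappa,\delta\},
\tag{5.1}
$$

where the expectation includes $t\sim U[0,1]$ and $r\mid t\sim U[0,t]$. A solution *runs away* if $\kappa\to\infty$ while $\delta$ stays in a compact subset of $(0,\infty)$.

**Theorem 5.2 (Stop-gradient threshold).** *If $\beta\ge1/2$, no solution of (5.1) runs away, for any $C>0$. If $0<\beta<1/2$, then for every sufficiently large $C$, all solutions starting in some nonempty open set run away. Along these solutions, $\kappa$ grows exponentially, $I_{\rm src}\to\infty$ and $\mathcal J_{\rm MF}\to\infty$.*

The updates can therefore drive the nominal objective to infinity, even with an exact decoder and no sampling noise. The theorem concerns the code and the objective. It does not assert that samples from the exact decoder deteriorate.

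## 6. Discussion and Conclusion

The standard Gaussian term in LIFT determines what the latent variable means. With flow matching, the transition occurs when this term has the same weight as the conditional-prior term. The Mean Flow objective removes the incentive to copy the source, and its stop-gradient updates partly restore it. The values $\beta=2$ and $\beta=10$ used in the main experiments of [1] lie above both thresholds.

These results have limitations. They concern population laws with densities and recovery of the training coupling, which may differ from the biological coupling. The source code uses a time-dependent gain, which a plain fixed-size ReLU network can only approximate. We do not know whether the complexity assumption in Theorem 3.1 can be removed for $d\ge2$, and we do not classify the minimizers at $\beta=1$. Theorem 5.2 is restricted to a linear model with an equilibrated decoder. Its counterpart for neural training remains open.

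## Appendix A. Mathematical Background

**Information inequalities.** We write $h$ for differential entropy and use natural logarithms. If $g\ge0$ and $\int g(w,z)\,\mathrm dw\le A$ for all $z$, nonnegativity of relative entropy gives the variational bound [17]

$$
I(W;Z)\ge h(W)+\mathbb E\log g(W,Z)-\log A.
\tag{A.1}
$$

The same bound holds conditionally on another variable. Gaussian maximum entropy gives

$$
D\ge\frac d{2\pi e}\exp\Big(\frac2d\big(h(Y\mid X)-I_{\rm out}\big)\Big).
\tag{A.2}
$$

If a Borel set $E$ has sections satisfying $\mu_0(E_z)\le\alpha<1$, data processing gives

$$
\mathbb P(X\in E_Z)\le\frac{I_{\rm src}+\log2}{\log(1/\alpha)}.
\tag{A.3}
$$

Finally, a positive integer random variable satisfies $H(N)\le1+\log\mathbb EN$.

**Further reading.** These facts follow from standard results in [19]. Bounding the volume of a family of segments by counting preimages is a familiar device in tube-packing estimates [18]. Section SM1.1 uses an elementary piecewise affine version of that idea.

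# Supplementary Materials

## SM1. Proof of Theorem 3.1

We may assume that the left side of (3.1) is finite. In particular, $(X,Y)$ has a density conditionally on almost every value of $Z$. Write $W=(X,V)$, $w=(x,b)$, $\mathcal L=\mathcal L_{\rm FM}$, and

$$
e_t(w,z)=v(x+tb,z,t)-b.
$$

### SM1.1. Piecewise affine decoders

**Step 1: Selecting times and weights.** Let $n=\lceil\log_2C\rceil$. For $0\le j\le n$, choose $t_j\in[2^{-j-1},2^{-j}]$ at which $\mathbb E\|e_t\|^2$ is at most its average over that interval. Then $\sum_jt_j\mathbb E\|e_{t_j}\|^2\le2\mathcal L$. The map

$$
\Psi(w,z)=\big(w,\ (\sqrt{Ct_j}\,e_{t_j}(w,z))_{0\le j\le n}\big)
$$

therefore satisfies

$$
\mathbb E\|\Psi\|^2\le\mathbb E\|W\|^2+2C\mathcal L.
\tag{SM1.1}
$$

Put $\gamma=2\beta/(1+\beta)\in(0,2)$ and $\Lambda=C^{\min\{1,\gamma\}}$. Give weight $1$ to the coordinates of $w$, and weight $\omega_j=(\Lambda t_j^{\gamma-1}/C)^{1/2}$ to those in the $j$th residual block. Let $\Omega$ be the sum of all coordinate weights.

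If $\gamma>1$, then $\omega_j=t_j^{(\gamma-1)/2}$. If $\gamma<1$, then $\omega_j=(Ct_j)^{-(1-\gamma)/2}$ and $Ct_j\ge2^{n-j-2}$. In both cases $\Omega$ is bounded independently of $C$. If $\gamma=1$, then $\Omega=O(\log C)$.

For almost every $w$, the weighted derivative of $\Psi$ defines the quadratic form

$$
G(\dot w)=\|\dot w\|^2+\Lambda\sum_jt_j^\gamma\,\|D_we_{t_j}\,\dot w\|^2.
$$

Set $G_t(u)=G(-tu,u)$ for $u\in\mathbb R^d$, and identify forms with their matrices. Moving in the direction $(-tu,u)$ leaves $x+tb$ fixed, so it changes $e_t$ by $-u$. Hence

$$
G_{t_j}(u)\ge\Lambda t_j^\gamma\|u\|^2.
\tag{SM1.2}
$$

**Step 2: Counting preimages.** Fix $z$ and a set $\mathcal I$ of $2d$ scalar coordinates of $\Psi$. The map $\Psi_{\mathcal I}$ involves at most $2d$ times. It is therefore affine on each of at most $M^{2d}$ convex sets covering $\mathbb R^{2d}$. Changing variables on each set gives, for $s>0$,

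$$
\int|\det D\Psi_{\mathcal I}|\,e^{-\|\Psi\|^2/(2s)}\,\mathrm dw\le M^{2d}(2\pi s)^d.
$$

Let $\omega_{\mathcal I}$ be the product of the selected weights. The Cauchy–Binet formula yields $\sqrt{\det G}\le\sum_{\mathcal I}\omega_{\mathcal I}|\det D\Psi_{\mathcal I}|$, and $\sum_{\mathcal I}\omega_{\mathcal I}\le\Omega^{2d}$. With $Q=M\Omega\sqrt{2\pi s}$, we obtain

$$
\int\sqrt{\det G}\,e^{-\|\Psi\|^2/(2s)}\,\mathrm dw\le Q^{2d},
\qquad
\int\sqrt{\det G_0}\,e^{-\|\Psi\|^2/(2s)}\,\mathrm db\le Q^{d}.
$$

The second bound follows by the same argument with $x$ fixed and $d$ selected coordinates. Applying (A.1) gives

$$
\begin{aligned}
I_{\rm tot}&\ge h(W)+\tfrac12\mathbb E\log\det G-\tfrac1{2s}\mathbb E\|\Psi\|^2-2d\log Q,\\
I_{\rm out}&\ge h(V\mid X)+\tfrac12\mathbb E\log\det G_0-\tfrac1{2s}\mathbb E\|\Psi\|^2-d\log Q.
\end{aligned}
\tag{SM1.3}
$$

**Step 3: A pointwise determinant bound.** Choose a basis of unit vectors $u_i$ that diagonalizes both $G_0$ and $G_{t_0}$. Write

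$$
B_i=G_0(u_i)\ge1,\qquad A_i=G_{t_0}(u_i)\ge\Lambda/4.
$$

The vector $(-t_ju_i,u_i)$ is a convex combination of $(0,u_i)$ and $(-t_0u_i,u_i)$, with coefficient $t_j/t_0\le2t_j$ on the latter. The triangle inequality and (SM1.2) imply

$$
(\Lambda t_j^\gamma)^{1/2}\le B_i^{1/2}+2t_jA_i^{1/2}.
\tag{SM1.4}
$$

We claim that $B_iA_i^\beta\ge(\Lambda/144)^{1+\beta}$. Put $r=(B_i/A_i)^{1/2}$.

- If $r\ge1$, then $B_i\ge A_i\ge\Lambda/4$.
- If $r<1/C$, then $B_iA_i^\beta\ge C^{2\beta}\ge\Lambda^{1+\beta}$.
- Otherwise, some $t_j$ lies in $[r/4,r]$. By (SM1.4), $9B_i\ge\Lambda r^\gamma/16$. The claim follows from $B_iA_i^\beta=B_i^{1+\beta}r^{-2\beta}$ and $\gamma(1+\beta)=2\beta$.

A matrix with unit columns has determinant at most one in absolute value. Thus $\det G_0\ge\prod_iB_i$ and $\det G_{t_0}\ge\prod_iA_i$.

Now use the unimodular coordinates $\dot w=(\xi-t_0u,u)$. The $u$-block of $G$ is $G_{t_0}$, and its Schur complement is at least

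$$
\min_u\{\|\xi-t_0u\|^2+\|u\|^2\}\ge\|\xi\|^2/2.
$$

Hence $\det G\ge2^{-d}\det G_{t_0}$, and

$$
\tfrac12\log\det G_0+\tfrac\beta2\log\det G
\ge\tfrac d2(1+\beta)\log\Lambda-O(1)
=d\,\rho(\beta)\log C-O(1).
$$

Insert this estimate into (SM1.3), take $s=2(1+\beta)$, and use (SM1.1). This proves (3.1). For $\beta=1$, the factor $\Omega=O(\log C)$ gives the stated correction. $\square$

### SM1.2. Arbitrary decoders in one dimension

Fix $z$. Identify a segment $\ell$ with its endpoints $(x,y)$, and let $c(\ell)=\int_0^1e_t(\ell)^2\,\mathrm dt$.

**Lemma SM1.1 (Packing segments of small loss).** *Let $T=\{(x,y)\in[-R,R]^2:c(x,y)\le\tau\}$, and let $s(x)$ be the Lebesgue measure of its section $T_x$. Then $\int s(x)^2\,\mathrm dx\le512R\tau$.*

*Proof.* The segments crossing $\ell=(x,y)$ have the form

$$
\ell'=(x-t\eta,\ y+(1-t)\eta),\qquad0<t<1,\quad\eta\ne0.
$$

This parameterization has Jacobian $|\eta|$. At the crossing, $e_t(\ell')=e_t(\ell)-\eta$. Say that $\ell$ dominates $\ell'$ if $|e_t(\ell')|\le|e_t(\ell)|$ there. The segments dominated by $\ell$ have area

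$$
\int_0^1\int_0^{2|e_t(\ell)|}\eta\,\mathrm d\eta\,\mathrm dt=2c(\ell).
$$

One member of each crossing pair dominates the other. Consequently,

$$
Q:=\iint_{T\times T}\mathbf 1_{\{\ell,\ell'\text{ cross}\}}\min\{s(x),s(x')\}\,\mathrm d\ell\,\mathrm d\ell'
\le4\tau\int s^2.
$$

For a lower bound, let $J_x$ be the interval of length $s(x)/4$ centered at the smallest median of $T_x$. Suppose that $J_x$ meets $J_{x'}$ and $s(x)\ge s(x')$. The two medians are then within $s(x)/4$, so $T_x$ has measure at least $s(x)/4$ on each side of the median of $T_{x'}$. For $x\ne x'$, the crossing pairs in $T_x\times T_{x'}$ thus have area at least $s(x)s(x')/8$.

Also $4|J_x\cap J_{x'}|\le\min\{s(x),s(x')\}$ and $J_x\subset[-2R,2R]$. The Cauchy–Schwarz inequality gives

$$
Q\ge\frac12\int\Big(\int s(x)\mathbf 1_{J_x}(y)\,\mathrm dx\Big)^2\mathrm dy
\ge\frac{(\int s^2)^2}{128R}.
$$

Comparing the two bounds proves the lemma. $\square$

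To finish the theorem, set $N=\lceil1+|X|+|Y|+Cc(X,Y)\rceil$, so that $\mathbb EN\le O(1)+C\mathcal L$. Given $(Z,N)$, the pair $(X,Y)$ lies in the set $T$ with $R=N$ and $\tau=N/C$. Since $h(Y\mid X,Z,N)\le\mathbb E\log s(X)$, the variational bound applied to $s^2$ gives

$$
h(X,Y\mid Z,N)+h(Y\mid X,Z,N)\le\mathbb E\log(512N^2/C).
$$

Moreover, $|T|^2\le2N\int s^2$, so

$$
h(X,Y\mid Z,N)\le\tfrac12\mathbb E\log(1024N^3/C).
$$

Conditioning on $N$ lowers each entropy by at most $H(N)\le1+\log\mathbb EN$. Therefore

$$
I_{\rm tot}+I_{\rm out}\ge\log C-O(1+\log\mathbb EN),
\qquad
I_{\rm tot}\ge\tfrac12\log C-O(1+\log\mathbb EN).
$$

For $\beta\le1$, multiply the first inequality by $\beta$ and use $I_{\rm out}\ge0$. For $\beta\ge1$, add $\beta-1$ times the second inequality to the first. In either case the error is at most $C\mathcal L/2+O(1)$. $\square$

## SM2. Proofs of Theorem 3.2 and Corollary 3.3

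*Proof of Theorem 3.2.* The value follows from (2.2) and (3.1). For a near-optimal family,

$$
C\mathcal L_{\rm FM}+I_{\rm out}+\beta I_{\rm tot}\le d\,\rho(\beta)\log C+O(1).
$$

Subtracting (3.1) gives $C\mathcal L_{\rm FM}=O(1)$, and hence

$$
I_{\rm out}+\beta I_{\rm tot}=d\,\rho(\beta)\log C+O(1).
$$

Now apply (3.1) to the same family with any fixed weight $\beta'$ on the same side of $1$ as $\beta$. Since $\rho$ is affine there,

$$
(\beta'-\beta)\big(I_{\rm tot}-d\,\rho'(\beta)\log C\big)\ge-O(1).
$$

Choosing $\beta'$ on either side of $\beta$ shows that $I_{\rm tot}=d\,\rho'(\beta)\log C+O(1)$. The slope is $1$ for $\beta<1$ and $1/2$ for $\beta>1$. Solving for $I_{\rm out}$ and $I_{\rm src}$ proves the theorem. $\square$

*Proof of Corollary 3.3.* **The case $\beta<1$.** Since $I_{\rm out}=O(1)$, inequality (A.2) gives $\liminf D>0$. Let $\varsigma^2=\mathbb E\|Y-\mathbb E[Y\mid X]\|^2$. The corresponding variance of $\mathbb E[Y\mid X,Z]$ is $\varsigma^2-D$. Comparing both conditional laws with the point mass at $\mathbb E[Y\mid X=x]$ yields

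$$
\mathcal E_\pi\ge\varsigma-\sqrt{\varsigma^2-D}.
$$

If $tL_x\le1/2$, the map $b\mapsto v(x+tb,z,t)$ is a contraction. Its fixed point $b_*(x,z,t)$ satisfies $\|b-b_*\|\le2\|e_t\|$. Thus $D\le4\mathbb E\|e_t\|^2$ at these times, and

$$
\mathcal L_{\rm FM}\ge\tfrac14D\min\{1,(2L_x)^{-1}\}.
$$

The bound on $L_x$ follows from $\mathcal L_{\rm FM}=O(1/C)$.

**The case $\beta>1$.** Choose $\tau\in(0,C^{-1/2}]$ with $\mathbb E\|e_\tau\|^2\le\sqrt C\,\mathcal L_{\rm FM}\to0$, and put $g_z=v(\cdot,z,\tau)$. Fix $R>1$ and $\varepsilon>0$. Let $E_z$ consist of the points $\|x\|<R$ for which some $\xi$ satisfies

$$
\|\xi-x\|<\tau R,\qquad\|g_z(\xi)\|<R,\qquad\|g_z(\xi)-g_z(x)\|>\varepsilon.
$$

By continuity, rational $\xi$ suffice, so these sets are jointly Borel.

Cover the ball of radius $R$ by finitely many cubes of diameter $\varepsilon$. Intersect their preimages under $g_z$ with the affine pieces and with the ball of radius $2R$. This produces a bounded number of convex sets, on each of which $g_z$ oscillates by at most $\varepsilon$. Every point of $E_z$ lies outside one of these sets but within distance $\tau R$ of it.

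Such a shell has volume $O(\tau)$, uniformly over convex subsets of a fixed ball. Absolute continuity of $\mu_0$ gives $\sup_z\mu_0(E_z)\to0$. Since $I_{\rm src}=O(1)$, inequality (A.3) gives $\mathbb P(X\in E_Z)\to0$.

If $\|X\|<R$, $\|V\|<R-1$, $\|e_\tau\|<1$ and $X\notin E_Z$, taking $\xi=X_\tau$ shows that

$$
\|g_Z(X)-V\|\le\varepsilon+\|e_\tau\|.
$$

Hence $g_Z(X)-V\to0$ in probability. Project $g_Z(X)$ onto a fixed ball and then let its radius increase. Since $V$ has a fixed square-integrable law, this proves $D\to0$.

Finally, $(Y,\mathbb E[Y\mid X,Z])$ couples the two conditional laws, so $\mathcal E_\pi^2\le D$. As in [1, Proposition 4.4], the $L^1$ error in the fate probability is at most

$$
\mu_1\{\operatorname{dist}(\cdot,\partial B)\le r\}+D/r^2
$$

for every $r>0$. Let $C\to\infty$ and then $r\to0$. $\square$

## SM3. Proof of Theorem 4.1

We use the elementary integral

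$$
\int_0^\infty\frac{\mathrm d\lambda}{1+2\lambda\cos\vartheta+\lambda^2}=\frac\vartheta{\sin\vartheta},
\qquad0<\vartheta<\pi.
\tag{SM3.1}
$$

Consider a family with $\mathcal J-\inf\mathcal J\to0$. Conditionally on $Z=z$, let $\Sigma$ be the covariance of $(X,Y)$, which is nonsingular because $I_{\rm tot}<\infty$. Put $P=\Sigma^{-1}$. Let $\Pi$ denote conditional least-squares projection onto affine functions of $X$. The covariance of $Y-\Pi Y$ is $B=P_{yy}^{-1}$.

**Step 1: A sharp matrix inequality.** The best affine prediction of $V$ from $X_t$ has error covariance $P_t^{-1}$, where $P_t(u)=P(-tu,(1-t)u)$. Thus

$$
\mathcal L_{\rm FM}\ge\mathbb E\ell,\qquad\ell=\int_0^1\operatorname{tr}P_t^{-1}\,\mathrm dt.
$$

Choose, measurably in $z$, a basis $u_i$ diagonalizing $P_{xx}$ and $P_{yy}$. Let $f_i$ be its orthonormal Gram–Schmidt basis, and rescale so that $\langle u_i,f_i\rangle=1$. Then $|\det(u_1,\ldots,u_d)|=1$. Define

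$$
a_i=u_i^\top P_{xx}u_i,\quad b_i=u_i^\top P_{yy}u_i,\quad
R_{ik}=-\frac{u_i^\top P_{xy}u_k}{\sqrt{a_ib_k}},\quad R_{ii}=\cos\theta_i,
$$

with $\theta_i\in(0,\pi)$. The Cauchy–Schwarz inequality gives $f_i^\top P_t^{-1}f_i\ge1/P_t(u_i)$. Substituting $t/(1-t)$ as the integration variable and using (SM3.1), we obtain

$$
\ell\ge\sum_i\ell_i,\qquad\ell_i=\frac{\theta_i}{\sqrt{a_ib_i}\,\sin\theta_i}.
$$

Put $\Delta=\det(I-R^\top R)$. Schur complements show that $\Sigma_{yy}^{-1}B$ is similar to $I-R^\top R$. Together with Hadamard's inequality, they give

$$
\det P=\Delta\prod_ia_ib_i,\qquad
\det B=\Delta\det\Sigma_{yy},\qquad
\Delta\le\prod_i\sin^2\theta_i.
$$

**Step 2: Decomposing the objective.** Gaussian maximum entropy yields

$$
I_{\rm tot}\ge\tfrac12\log\det\Sigma_\pi+\tfrac12\mathbb E\log\det P,
\qquad
I_{\rm out}=\tfrac12\mathbb E\log\frac{\det S}{\det B}+\mathcal D,
$$

where

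$$
\mathcal D=\mathbb E\,D_{\rm KL}\big(\operatorname{Law}(Y-\Pi Y\mid X,Z)\,\|\,\mathcal N(0,B)\big)\ge0.
$$

Set $\psi(\vartheta)=\beta\log\vartheta-\log\sin\vartheta$. Step 1 gives

$$
\begin{aligned}
\mathcal J\ge{}&\frac\beta2\log\det\Sigma_\pi
+\mathbb E\sum_i\big[C\ell_i-\beta\log\ell_i+\psi(\theta_i)\big]\\
&+\frac{1-\beta}2\,\mathbb E\log\frac{\prod_i\sin^2\theta_i}{\Delta}
+\frac12\mathbb E\log\frac{\det S}{\det\Sigma_{yy}}+\mathcal D.
\end{aligned}
\tag{SM3.2}
$$

We have $C\ell_i-\beta\log\ell_i\ge\beta\log(eC/\beta)$. The function $\psi$ diverges at both ends of $(0,\pi)$. Its derivative is $(\beta-\vartheta\cot\vartheta)/\vartheta$, so its unique minimizer is $\theta$.

**Step 3: The source becomes known.** Theorem 3.2 gives $I_{\rm out}=O(1)$, so $\mathbb E\log\det B$ is bounded below. Also $B\preceq\Sigma_{yy}$, and $\mathbb E\operatorname{tr}\Sigma_{yy}$ is bounded. It follows that $B^{-1}$, $\Sigma_{yy}$ and $\Delta^{-1}$ are bounded in probability.

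Testing $P_t$ on a lowest eigenvector of $P_{xx}$ gives

$$
\ell\ge\big(2\|B^{-1}\|+2\lambda_{\min}(P_{xx})\big)^{-1}.
$$

Since $\mathbb E\ell\to0$, we have $P_{xx}^{-1}\to0$ in probability. The Schur complement formula gives $\Sigma_{xx}\preceq\Delta^{-1}P_{xx}^{-1}$, so $\Sigma_{xx}\to0$ in probability. This convergence also holds in $L^1$, because the variables $\mathbb E[\|X\|^2\mid Z]$ are uniformly integrable.

Write $Y=m(X)+U$, where $U\sim\mathcal N(0,S)$ is independent of $X$. Since $m$ is affine, $\mathbb E\|\Sigma_{yy}-\operatorname{Cov}(U\mid Z)\|\to0$. Hence $\mathbb E\operatorname{tr}(S^{-1}\Sigma_{yy})\le d+o(1)$, and

$$
\mathbb E\log\frac{\det S}{\det\Sigma_{yy}}
\ge\mathbb E\,\chi(S^{-1/2}\Sigma_{yy}S^{-1/2})-o(1),
\tag{SM3.3}
$$

where $\chi(A)=\operatorname{tr}A-d-\log\det A\ge0$. This proves the lower bound in (4.1).

**Step 4: A matching encoder.** Take

$$
Z=X-\sigma\cos\theta\,S^{-1}U+\sigma\sin\theta\,S^{-1/2}\epsilon,
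\qquad\sigma=\frac\beta{C\theta\sin\theta}.
$$

Its covariances given $X$ and given $(X,Y)$ are $\sigma^2S^{-1}$ and $\sigma^2\sin^2\theta\,S^{-1}$, respectively. Therefore

$$
I_{\rm out}=-d\log\sin\theta,
\qquad
I_{\rm tot}=\tfrac12\log\det\Sigma_\pi-d\log(\sigma\sin\theta)+o(1).
$$

An affine change of $Z$ makes it standard normal and makes both conditional covariances diagonal. With $p=\bar q$, the two KL terms then equal these informations.

The posterior precision form is

$$
P(\dot x,\dot y)=\Sigma_\pi^{-1}(\dot x,\dot y)
+\frac{\|S^{1/2}\dot x-\sigma\cos\theta\,S^{-1/2}\dot U\|^2}{\sigma^2\sin^2\theta},
\qquad\dot U=\dot y-(Dm)\dot x.
$$

At $t=\sigma\lambda$, it follows that

$$
P_t\longrightarrow\frac{S^{-1}+2\lambda\cos\theta\,I+\lambda^2S}{\sin^2\theta}.
$$

The first term of $P$ controls $\|\dot U\|^2$ and $\|\dot x\|^2+\|\dot y\|^2$. The two terms together therefore control $\|\dot x\|^2/\sigma^2$. Thus $P_{\sigma\lambda}\succeq c(1+\lambda^2)I$ for $0\le\sigma\lambda\le1$, with $c>0$ independent of $\sigma$.

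Dominated convergence and (SM3.1), applied in an eigenbasis of $S$, show that the least-squares field has loss $\sigma(d\theta\sin\theta+o(1))$. Substitution proves (4.1).

**Step 5: Identifying the generated law.** Return to an arbitrary family with $\mathcal J-\inf\mathcal J\to0$. All nonnegative gaps in (SM3.2) and (SM3.3) now tend to zero. Thus $\mathcal D\to0$ and, in probability,

$$
\theta_i\to\theta,\qquad\Delta\to\sin^{2d}\theta,\qquad\Sigma_{yy}\to S.
$$

The matrix $I-R^\top R$ has determinant $\Delta$ and trace at most $\sum_i\sin^2\theta_i$. The equality case of the arithmetic–geometric mean inequality forces all its eigenvalues to converge to $\sin^2\theta$. Hence $B\to\sin^2\theta\,S$.

For fixed $t>0$, the slope of the least-squares field satisfies

$$
A_t=\operatorname{Cov}(V,X_t\mid Z)\operatorname{Cov}(X_t\mid Z)^{-1}\longrightarrow I/t.
$$

Let $\zeta_k$ be the $k$th Euler iterate minus $\mathbb E[X_{k/N}\mid Z]$. Then

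$$
\zeta_1=\frac{\Pi Y-\mathbb E[Y\mid Z]}N+o_{\mathbb P}(1),
\qquad
\zeta_{k+1}=(I+A_{k/N}/N)\zeta_k.
$$

Since $\prod_{k=1}^{N-1}(1+1/k)=N$, we obtain $\widehat Y_N-\Pi Y\to0$ in probability.

For fixed $\omega\in\mathbb R^d$, Pinsker's inequality and $\mathcal D\to0$ give

$$
\mathbb E[e^{i\omega\cdot(Y-\Pi Y)}\mid X,Z]\longrightarrow e^{-\sin^2\theta\;\omega^\top S\omega/2}
\quad\text{in }L^1.
$$

Now $U=(\Pi Y-m(X))+(Y-\Pi Y)$, and the first summand is determined by $(X,Z)$. Because $U$ is independent of $X$,

$$
e^{-\omega^\top S\omega/2}
=e^{-\sin^2\theta\;\omega^\top S\omega/2}\;
\mathbb E[e^{i\omega\cdot(\widehat Y_N-m(X))}\mid X]+o_{L^1}(1).
$$

The conditional characteristic functions therefore converge in $L^1$ to that of $\mathcal N(0,\cos^2\theta\,S)$, which proves (4.2). $\square$

## SM4. Proofs of the Mean Flow Results

### SM4.1. Proof of Proposition 5.1

We use the integrated residual identity from [1, Section SM2]:

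$$
u(X,Z;0,t)-V=\frac1t\int_0^t\mathscr R_{r,t}\,\mathrm dr.
$$

It implies $D\le\mathcal L_{\rm MF}$. By (A.2),

$$
\begin{aligned}
\mathcal J_{\rm MF}
&\ge C\mathcal L_{\rm MF}-\tfrac d2(1+\beta)\log\mathcal L_{\rm MF}+\beta I_{\rm src}-O(1)\\
&\ge\tfrac d2(1+\beta)\log C+\beta I_{\rm src}-O(1).
\end{aligned}
$$

The outcome code with $u=z$ gives the matching upper bound. $\square$

### SM4.2. Proof of Theorem 5.2

**Step 1: Exact update equations.** Put $\widetilde Z=\nu Z$. Given $Z$, the variable $X_t$ is Gaussian with mean $g_t\widetilde Z$ and standard deviation $w_t$, where $g_t$ is affine in $t$. The exact flow from time $r$ to time $t$ is

$$
\xi\longmapsto g_t\tilde z+\frac{w_t}{w_r}(\xi-g_r\tilde z).
$$

With $e_r=\mathbb E[V\mid X_r,Z]-V$, we obtain

$$
\mathscr R_{r,t}=\frac{w_t}{w_r}e_r,
\qquad
-\partial_{\tilde z}u=k_{r,t}:=\frac{w_t-w_r}{(t-r)w_r}\,g_r-\dot g.
$$

Let $m_r=\mathbb Ee_r^2$. The residual $e_r$ is uncorrelated with $X_r$ and $Z$, so

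$$
\mathbb E[e_rX]=rm_r,\qquad
\mathbb E[e_r\,\delta\epsilon]=-(\kappa r+1-r)m_r.
$$

Differentiating the normalization $\nu$ contributes only a multiple of $\mathbb E[e_rZ]=0$.

Next, $\mathcal R_0=\log(\nu/\delta)$ and $\mathcal R_{\rm KL}=\frac12\log(1+s^2/\delta^2)$. Since the prior is optimal, holding it fixed does not change the first derivatives of the latter. Define the signed measure

$$
\mu(\mathrm dr)=m_r\Big(\int_r^1\frac{w_t}{w_r}k_{r,t}\frac{\mathrm dt}t\Big)\mathrm dr.
$$

Then (5.1) becomes

$$
\begin{aligned}
\frac{\mathrm d\log\kappa}{\mathrm d\tau}&=2C\int\kappa r\,\mathrm d\mu-\beta\frac{\kappa(\kappa-a)}{\nu^2},\\
\frac{\mathrm d\log\delta}{\mathrm d\tau}&=-2C\int(\kappa r+1-r)\,\mathrm d\mu+\frac{s^2}{s^2+\delta^2}+\beta\Big(1-\frac{\delta^2}{\nu^2}\Big).
\end{aligned}
\tag{SM4.1}
$$

**Step 2: The initial layer.** Write $\delta=s\tan\vartheta$, and let $\kappa\to\infty$ with $\vartheta$ in a compact subset of $(0,\pi/2)$. Gaussian conditioning gives

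$$
\kappa g_0\to1,\qquad\dot g=O(1/\kappa),\qquad
\kappa w_0\to\frac s{\cos\vartheta},\qquad w_1\to s.
$$

The conditional correlation $c_\kappa$ of $X$ and $Y$ tends to $\cos\vartheta$. Substitute $r=\lambda w_0/w_1$, and put $Q(\lambda)=1+2\lambda\cos\vartheta+\lambda^2$. We have

$$
w_r^2=w_0^2\big((1-r)^2+2(1-r)\lambda c_\kappa+\lambda^2\big),
\qquad
m_r=\frac{w_0^2w_1^2(1-c_\kappa^2)}{w_r^2}.
$$

For fixed $\lambda,t>0$, it follows that

$$
\frac{w_r}{w_0}\to\sqrt Q,\qquad
m_r\to\frac{s^2\sin^2\vartheta}Q,\qquad
k_{r,t}\to\frac{\cos\vartheta}{\sqrt Q},\qquad
\frac{w_t}t\to s,\qquad
\kappa r\to\frac\lambda{\cos\vartheta}.
$$

To justify integration, note that $w_t$ is $(w_0+w_1)$-Lipschitz and that $w_r$ is at least a fixed multiple of $w_0(1+\lambda)$. Since $\lambda=O(\kappa)$ on the integration domain, $|k_{r,t}|=O((1+\lambda)^{-1})$. Also $w_t/t\le w_0/t+w_1$, and the integral $w_0\log(1/r)$ of the first term tends to zero for fixed $\lambda$.

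The density of $\mu$ in the variable $\lambda$ is consequently bounded by a constant times $(1+\log^+(1/\lambda))(1+\lambda)^{-4}$. It converges to $s^2\sin^2\vartheta\cos\vartheta\,Q^{-2}$. Dominated convergence applies to both integrals in (SM4.1), locally uniformly in $\vartheta$.

Differentiating (SM3.1) in $\vartheta$, and integrating $Q'/Q^2$, give

$$
2\sin^2\vartheta\int_0^\infty\frac\lambda{Q^2}\,\mathrm d\lambda=1-\vartheta\cot\vartheta,
\qquad
2\int_0^\infty\frac{\lambda+\cos\vartheta}{Q^2}\,\mathrm d\lambda=1.
$$

With $\Gamma=Cs^2$, the two right sides of (SM4.1) therefore converge locally uniformly to

$$
F(\vartheta)=\Gamma(1-\vartheta\cot\vartheta)-\beta,
\qquad
H(\vartheta)=\beta+\cos^2\vartheta-\Gamma\sin^2\vartheta.
$$

**Step 3: The sign of the drift.** The function $H$ is strictly decreasing. It has a zero in $(0,\pi/2)$ exactly when $\Gamma>\beta$, and this zero satisfies

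$$
\sin^2\vartheta_*=\frac{1+\beta}{1+\Gamma}.
$$

Along a runaway solution, $\mathrm d\log\delta/\mathrm d\tau=H(\vartheta)+o(1)$. Hence the zero must exist, $\vartheta\to\vartheta_*$, and $F(\vartheta_*)\ge0$. Eliminating $\Gamma$ gives, at $\vartheta=\vartheta_*$,

$$
\sin^2\vartheta\,F(\vartheta)
=\cos^2\vartheta\,(1-\vartheta\cot\vartheta)-\beta(\vartheta\cot\vartheta-\cos^2\vartheta).
$$

The last bracket is positive. If $\beta\ge1/2$, the right side is therefore at most

$$
\frac{\cot\vartheta}4\big(3\sin2\vartheta-2\vartheta(2+\cos2\vartheta)\big)<0.
$$

The final step is the classical Cusa–Huygens inequality: the function $x-3\sin x/(2+\cos x)$ vanishes at zero and has derivative $(1-\cos x)^2/(2+\cos x)^2$. This excludes runaway solutions.

If $\beta<1/2$, then $\Gamma\vartheta_*^2\to1+\beta$ as $C\to\infty$, and

$$
F(\vartheta_*)\longrightarrow\frac{1-2\beta}3>0.
$$

Fix a large $C$ and a closed interval $[\vartheta_-,\vartheta_+]\subset(0,\pi/2)$, with $\vartheta_*$ in its interior, on which $F>0$. Then $H(\vartheta_-)>0>H(\vartheta_+)$. By Step 2, the strip

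$$
\{\kappa\ge\kappa_0,\ \vartheta_-\le\vartheta\le\vartheta_+\}
$$

is forward invariant for large $\kappa_0$. On this strip, $\mathrm d\log\kappa/\mathrm d\tau$ lies between two positive constants. Every solution starting in it thus runs away exponentially. Finally,

$$
I_{\rm src}=\tfrac12\log\frac{\nu^2}{s^2+\delta^2}\longrightarrow\infty,
$$

and $\mathcal J_{\rm MF}\ge\beta I_{\rm src}$. $\square$
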